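\documentclass[11pt]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amssymb,amsthm,mathtools,enumitem,natbib,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newlist{parts}{enumerate}{1}
\setlist[parts]{wide=0pt,label={\upshape(\roman*)}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\nall}{n_{\mathrm{all}}}
\newcommand{\nnorm}{n_{\mathrm{norm}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\textbf{Minimal sample size in balanced one-way and block ANOVA without normality: at most one extra replicate for small effects}}
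\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule\medskip
\begin{small}
\noindent\textbf{Abstract:}\quad
We study balanced one-way and randomized block layouts with independent, identically distributed errors. A test must keep its level for every error distribution. It must also reach a given power whenever the treatment effects have range at least $\delta$ and the error variance is at most $\sigma^2$. Nothing else is assumed about the error distribution. For a fixed number of treatments, level and power, we determine the minimal number of replicates as $\delta/\sigma\to0$, up to an error $o(1)$ before rounding. The minimum is over all tests, which may be randomized and may depend on the planning values. For sufficiently small $\delta/\sigma$ it exceeds the corresponding minimum for normal errors by at most one, and the excess is bounded over all $\delta/\sigma$. Thus the normal distribution is least favorable to second order among all distributions with the same variance bound. The upper bound is attained by an adaptive permutation test. The $F$-test can miss the required power by a fixed amount.

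\medskip\noindent\textbf{Keywords:}\quad
ANOVA. Guaranteed power. Sample size. Permutation test. Deficiency.

\medskip\noindent\textbf{MSC\,2020:}\quad 62K05; 62J10; 62G10.
\end{small}
\medskip\hrule

\section{Introduction}

Consider a fixed factor $A$ with $a\ge2$ levels, each observed $n$ times,
\begin{equation}\label{eq:model}
y_{ij}=\mu_j+\theta_i+e_{ij},\qquad i=1,\dots,a,\quad j=1,\dots,n,\qquad \sum_i\theta_i=0 .
\end{equation}
The errors $e_{ij}$ are independent with a common distribution $Q$, and the null hypothesis is $H_0\colon\theta=0$. We treat two layouts:
\begin{center}
\begin{tabular}{llll}
(N) & one-way or nested, & $\mu_1=\dots=\mu_n$ unknown, & $r=a$;\\
(C) & blocked or crossed, & $\mu_1,\dots,\mu_n$ unknown and arbitrary, & $r=a-1$.
\end{tabular}
\end{center}
Here $r$ is the number of error degrees of freedom gained with each further replicate.

The experimenter specifies a level $\alpha\in(0,1)$, a power $P_0\in(\alpha,1)$, a bound $\sigma^2$ for the error variance, and a difference $\delta>0$. The power is to be at least $P_0$ whenever
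\begin{equation}\label{eq:alt}
\max_i\theta_i-\min_i\theta_i\ge\delta,\qquad \E e_{ij}=0,\qquad \Var e_{ij}\le\sigma^2 .
\end{equation}
For the $F$-test with normal errors this is the planning problem of \citet{Rasch2011} and \citet{Spangl2019}. The latter paper finds the worst case over the effects and over the variance components for a large family of mixed models. We take the worst case over the shape of the distribution as well, and we allow every test. There are then three sample sizes to compare. Each is the least $n$ for which the stated requirement can be met.
\begin{center}
\begin{tabular}{ll}
$n_F$: & the $F$-test at level $\alpha$ has power at least $P_0$ under \eqref{eq:alt} for normal $Q$;\\
$\nnorm$: & some test has level $\alpha$ for all normal $Q$, and power at least $P_0$ under \eqref{eq:alt} for normal $Q$;\\
$\nall$: & some test has level $\alpha$ for all $Q$, and power at least $P_0$ under \eqref{eq:alt} for all $Q$.
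\end{tabular}
\end{center}
Tests may be randomized and may depend on $\alpha,P_0,\delta,\sigma$. The variance bound is not imposed under $H_0$. Clearly $\nnorm\le n_F$ and $\nnorm\le\nall$. The difference $\nall-\nnorm$ is the number of replicates that the assumption of normality saves. The errors allowed in $\nall$ may be skew or discrete, and need have no moment beyond the second.

For fixed $a,\alpha,P_0$ we obtain the following.
\begin{itemize}
\item As $\delta/\sigma\to0$, both $\nall$ and $\nnorm$ are given by the same formula, up to $o(1)$ before rounding (Theorem~\ref{thm:main}). Hence for small $\delta/\sigma$ normality saves at most one replicate.
\item For $a=2$ this formula is the classical one for Student's test. For $a\ge3$ the ratio $\nall/n_F$ tends to a limit smaller than one (Corollary~\ref{cor:F}).
\item The upper bound is attained by a permutation test whose level holds in finite samples (Theorem~\ref{thm:test}). The $F$-test does not give this guarantee (Example~\ref{ex:fail}).
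\end{itemize}

Section~\ref{sec:main} states the results and relates them to earlier work. Section~\ref{sec:test} describes the test, and Section~\ref{sec:mixed} applies it to models with random factors. All proofs are collected in Appendix~A.

\section{Main results}\label{sec:main}

\subsection{Two constants from the least favorable case}

Let $L=\{x\in\R^a:\sum_ix_i=0\}$, let $p=a-1$, and let $Z$ be standard normal on $L$. Put $\theta^\circ=(\frac12,-\frac12,0,\dots,0)$ and
\[
g_\ell(x)=\log\sum_{i\ne i'}\exp\bigl(\ell(x_i-x_{i'})/2\bigr),\qquad x\in L,\quad \ell>0 .
\]
Up to a constant, $g_\ell$ is the log likelihood ratio of a random permutation of $\ell\theta^\circ+Z$ with respect to $Z$. Let $c_\ell$ be the upper $\alpha$-quantile of $g_\ell(Z)$. By Lemma~\ref{lem:gauss} there is a unique $d>0$ with
\begin{equation}\label{eq:d}
\PP\bigl(g_d(d\theta^\circ+Z)>c_d\bigr)=P_0 .
\end{equation}
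Write $g=g_d$ and $c_*=c_d$, and define
\begin{equation}\label{eq:kappa}
\kappa=\frac{\bigl(\E[\,Z\cdot\nabla g(Z)\mid g(Z)=c_*\,]\bigr)^2}{2\,\E[\,|\nabla g(Z)|^2\mid g(Z)=c_*\,]} .
\end{equation}
Both $d$ and $\kappa$ depend only on $a,\alpha,P_0$.

\subsection{Minimal sample size}

\begin{theorem}\label{thm:main}
Consider layout {\upshape(N)} or {\upshape(C)}, fix $a\ge2$ and $0<\alpha<P_0<1$, and put
\[
n^*=d^2\,\frac{\sigma^2}{\delta^2}+\frac{\kappa}{r}.
\]
\begin{parts}
\item For every $\eta>0$ and all sufficiently small $\delta/\sigma$,
\[
\lceil n^*-\eta\rceil\le\nnorm\le\nall\le\lceil n^*+\eta\rceil .
\]
In particular, $\nall\le\nnorm+1$ for all sufficiently small $\delta/\sigma$.
\item There is a constant $C=C(a,\alpha,P_0)$ such that $\nall\le\nnorm+C$ for all $\delta,\sigma>0$.
\end{parts}
\end{theorem}

By (i), for small $\delta/\sigma$ the two minimal sizes are equal unless $n^*$ is close to an integer.

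\begin{remark}
\begin{parts}
\item At first order and for a fixed error distribution, it is classical that normal errors are the hardest case. The normal law has the least Fisher information for its variance. The Pitman efficiency relative to Student's test is at least $0.864$ for the Wilcoxon test \citep{HL1956}, and at least one for the normal scores test \citep{CS1958}. \citet{Romano2004} gives first-order results for Student's test that are uniform over distributions, under uniform integrability. Results of this type leave an error $o(n)$ in the sample size.

\item Differences of sample sizes are the deficiencies of \citet{HL1970}. The closest earlier work is that of \citet{ABZ1976} and \citet{BZ1978}, who expand the power of one- and two-sample distribution-free tests for a given smooth error distribution. At the normal law they find that the permutation test based on means has deficiency tending to zero, while that of the normal scores test grows like $\log\log n$. So the normal scores test cannot give even part (ii). The new point in Theorem~\ref{thm:main} is that one test attains the optimal normal guarantee, with vanishing deficiency, simultaneously over the whole class \eqref{eq:alt}. The error distribution may depend on $n$, and no Edgeworth expansion is available uniformly over this class.

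\item For normal errors with known variance, tests that maximize the worst case power under a range restriction were found by \citet{Liu1990}. The constant $d$ belongs to that problem and we do not claim it as new. For the least favorable effects of the studentized range test see \citet{HayterLiu1990}.
\end{parts}
\end{remark}

\subsection{Comparison with the $F$-test}

Let $\lambda_0$ be the noncentrality parameter at which the level $\alpha$ chi-square test with $a-1$ degrees of freedom has power $P_0$. Since the least favorable noncentrality parameter of the $F$-test is $n\delta^2/(2\sigma^2)$, we have $n_F\sim2\lambda_0\sigma^2/\delta^2$.

\begin{corollary}\label{cor:F}
In the setting of Theorem~\ref{thm:main}, $\nall\le n_F+1$ for all sufficiently small $\delta/\sigma$. Moreover, the following hold as $\delta/\sigma\to0$.
\begin{parts}
\item If $a=2$ and $z$ is the upper $\alpha/2$-quantile of the standard normal law, then
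\[
\nall=\Bigl\lceil 2\lambda_0\frac{\sigma^2}{\delta^2}+\frac{z^2}{2r}+o(1)\Bigr\rceil .
\]
\item If $a\ge3$, then $\nall/n_F\to d^2/(2\lambda_0)<1$.
\end{parts}
\end{corollary}

The term $z^2/(2r)$ is the correction of \citet{Guenther1981} for the two-sample and the paired $t$-test. A formula made for normal errors thus also gives the minimal size for arbitrary errors. However, the test has to be changed.

\begin{example}\label{ex:fail}
Take layout (N) with $a=2$, $\alpha=0.05$, $P_0=0.8$ and $\sigma=1$. Then $\lambda_0\approx7.849$ and $\kappa/r\approx0.96$. Let $\theta=\delta\theta^\circ$, $\delta\to0$ and $n=n^*+O(1)$. Let each error equal $\pm\sqrt{2n/0.9}$ with probability $0.9/(4n)$ for each sign, and zero otherwise. Its variance is one.

The number of nonzero errors converges in law to a Poisson variable $N$ with mean $0.9$. Given $N\ge1$, the $t$-statistic converges in law to
\[
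\bigl(\sqrt{0.9\lambda_0}+\text{a sum of $N$ random signs}\bigr)\big/\sqrt N,\qquad \sqrt{0.9\lambda_0}\approx2.658 .
\]
For $N=1,2,3,4$ the test accepts with probability $\frac12,\frac34,\frac12,\frac{11}{16}$. These cases contribute more than $0.33$ to the type II risk. The limiting power of the $F$-test is therefore below $0.67$, although the experiment was planned for $0.8$.
\end{example}

\section{A permutation test that attains the bound}\label{sec:test}

Divide the data by the planning value $\sigma$, so that from now on $\sigma=1$.

Fix an integer $k\ge1$, with $k=1$ in layout (C). Split the $n$ columns of $(y_{ij})$ into $q=\lfloor n/k\rfloor$ \emph{batches}. Batch $b$ has $k_b$ columns, where $k_b=k$ for $b<q$ and $k\le k_q<2k$. Let $\cE_b$ be the Euclidean space of $a\times k_b$ arrays whose entries sum to zero. Its dimension is $D_b=ak_b-1$. Let $X_b\in\cE_b$ be the data of batch $b$ minus their overall mean, and let $J_b\colon\cE_b\to L$ take row sums. The $X_b$ do not depend on the $\mu_j$.

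A \emph{score} $\psi$ consists of maps $\cE_b\to\cE_b$ that commute with all permutations of the entries. We put
\[
S_\psi=\frac1{\sqrt n}\sum_bJ_b\psi(X_b),\qquad V_\psi=\frac1n\sum_b\frac{k_b}{D_b}|\psi(X_b)|^2 .
\]
Our statistics also contain independent noise. The \emph{permutation distribution} of a statistic is its law when the entries of each batch are permuted uniformly and independently and the noise is redrawn. The permutation test at level $\alpha'$ rejects if the statistic exceeds the smallest $(1-\alpha')$-quantile of this distribution.

Let $\zeta\in L$ be a symmetric random vector whose characteristic function is infinitely differentiable and supported in the ball of radius $1/2$. A normalized self-convolution of an even bump function is such a characteristic function. We use the following permutation tests.
\begin{itemize}
\item The test $\phi_0$ has level $\alpha-n^{-2}$ and statistic $g(S_{\psi_0}+\epsilon\zeta/\sqrt n)$, where $0<\epsilon\le1$, $K\ge1$ and
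\[
\psi_0(x)=\frac{x}{\sqrt{1+K|x|^2/n}} .
\]
\item For $l=1,\dots,M$, the test $\phi_l$ has level $\alpha-n^{-2}$ and statistic $g\bigl((S_{\psi_l}+\sqrt{\epsilon_1}Z)/\sqrt{V_{\psi_l}+\epsilon_1}\bigr)$. Here $\epsilon_1>0$, and $\psi_l$ is a smooth, compactly supported score on $\cE_1$. It is used on all batches $b<q$ and is set to zero on the last batch.
\item The test $\phi_\infty$ has level $n^{-2}$ and statistic $|S_{\mathrm{id}}|$.
\end{itemize}
Put $\hat I_0=1+3\epsilon_1$ and
\[
\hat I_l=\frac1{(q-1)D_1}\sum_{b<q}\bigl(2\dv\psi_l(X_b)-|\psi_l(X_b)|^2\bigr),\qquad l=1,\dots,M .
\]
Draw an index $l\in\{0,\dots,M\}$ with probability $w_l$ proportional to $\exp(n^{1/4}\hat I_l)$. The final test $\phi$ rejects if $\phi_l$ or $\phi_\infty$ rejects.

\begin{theorem}\label{thm:test}
Consider layout {\upshape(N)} or {\upshape(C)} with $\sigma=1$.
\begin{parts}
\item If $n\ge2k$ and $n^{-2}<\alpha$, then $\phi$ has level $\alpha$ for every error distribution.
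\item For every $\eta>0$ one can choose $k,K,\epsilon,\epsilon_1,\psi_1,\dots,\psi_M$, depending only on $a,\alpha,P_0,\eta$ and the layout, with the following property. For all sufficiently small $\delta$ and $n=\lceil n^*+\eta\rceil$, the power of $\phi$ is at least $P_0$ for all $\theta$ and $Q$ that satisfy \eqref{eq:alt}.
\end{parts}
\end{theorem}

\begin{remark}
\begin{parts}
\item Away from the normal law, one of the scores $\psi_l$ gains power at first order. The difficult errors are those that are close to normal in distribution but have a large fourth moment. If $\tau$ is the tail part of the fourth moment of the score $\psi_0$, they can cost power of order $\tau/n$. The slight curvature of $\psi_0$ reduces the variance by an amount of order $K\tau/n$, which outweighs this loss for large $K$. At the normal law the curvature costs only $o(1/n)$. The noise $\zeta$ removes lattice effects.

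\item Several ingredients are borrowed. For permutation tests see \citet{Hoeffding1952}, for bounded scores \citet{Huber1964}, and for scores chosen from the data \citet{Stone1975}. The rule for drawing $l$ is the exponential mechanism of \citet{MT2007}. We use it because its probabilities are stable in relative terms, so that selection does not disturb terms of order $1/n$.
\end{parts}
\end{remark}

\section{Models with random factors}\label{sec:mixed}

We use the notation of \citet{Spangl2019}: $\times$ denotes crossing, $\succ$ denotes nesting, and random factors are bold. Suppose that all random effects and errors are independent and centered, and identically distributed within each term of the model. Their distributions are otherwise arbitrary.

Let $y_{ij}$ be the average of the observations at level $i$ of $A$ and level $j$ of $\boldsymbol B$. These averages follow
\begin{center}
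\begin{tabular}{ll}
layout (N) & in the models $A\succ\boldsymbol B$ and $A\succ\boldsymbol B\succ\boldsymbol C$,\\
layout (C) & in the models $A\times\boldsymbol B$, $(A\times\boldsymbol B)\succ\boldsymbol C$ and $A\times(\boldsymbol B\succ\boldsymbol C)$.
\end{tabular}
\end{center}
In the second case we condition on the random effects that do not involve $A$ and absorb them into $\mu_j$. Our $n$ is now the number of levels of $\boldsymbol B$, the ``pivot'' parameter of \citet{Spangl2019}. The variance of $e_{ij}$ is the quantity $T$ in their Table~1, and their $F$-test is the $F$-test of the averages.

Corollary~\ref{cor:F} therefore applies with $\sigma^2$ equal to any planning bound for $T$, such as the total variance. In these five models, for sufficiently small $\delta/\sigma$, the design computed from that bound under normality needs at most one more level of $\boldsymbol B$. With the test $\phi$ it then has the required level and power for all distributions of the random effects and errors that obey the bound.

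\section{Conclusions}

In balanced one-way and block layouts with independent, identically distributed errors, normality has almost no value for the size of an experiment that is to detect a small range of effects. A variance bound gives the same guarantee with at most one more replicate, and no test can improve on the formula $n^*$ by more than $o(1)$ before rounding.

The threshold for $\delta/\sigma$, the constant in Theorem~\ref{thm:main}(ii) and the scores $\psi_l$ come from compactness arguments, and we do not give them numerically. We do not treat models in which $A$ is nested in another factor, or models without an exact $F$-test.

\appendix
\numberwithin{equation}{section}
\renewcommand{\thesection}{Appendix A}
\section{Proofs}
\renewcommand{\thesection}{A}

Throughout, $\sigma=1$, and $C$ denotes a positive constant that may change from line to line. We write
\[
t=\sqrt n\,\theta,\qquad t^*=d\theta^\circ,\qquad d_n=\delta\sqrt n .
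\]

\subsection{The normal limit}

The function $g$ is smooth, strictly convex, even and permutation invariant. It grows linearly, and $x\cdot\nabla g(x)>0$ for $x\ne0$. Let $c(v)$ be the upper $\alpha$-quantile of $g(\sqrt vZ)$. By implicit differentiation, $c$ is a smooth increasing bijection from $(0,\infty)$ to $(g(0),\infty)$ with $c'>0$, and
\[
\gamma:=c'(1)=\tfrac12\E[Z\cdot\nabla g(Z)\mid g(Z)=c_*].
\]
Put $\rho=c^{-1}\circ g$, with $\rho(0)=0$, and define
\[
\Phi(t,s,v)=\PP\bigl(\rho(t+\sqrt sZ)>v\bigr),\qquad \Psi(t,v)=\Phi(t,v,v),\qquad f(\ell,v)=\Psi(\ell\theta^\circ,v).
\]
These functions are smooth for $s,v>0$. The gradient $\nabla$ and the Laplacian $\Delta$ act on the variable in $L$. We have $\partial_v\Phi<0$, $\partial_s\Phi=\frac12\Delta\Phi$, $\Psi(0,v)=\alpha$ and $f(d,1)=P_0$. Finally, let
\[
\xi=\frac{\Delta^2\Phi(0,1,1)}{4\,\partial_v\Phi(0,1,1)},\qquad
B(t)=\bigl[\partial_v^2+(\Delta+2t\cdot\nabla+|t|^2+\xi)\partial_v\bigr]\Phi(t,1,1).
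\]

Let $q_0,q_1$ be the densities of $g(Z)$ and $g(t^*+Z)$. When no argument is shown, they and their derivatives are evaluated at $c_*$. Since $g$ is a log likelihood ratio, $q_1(x)/q_0(x)$ is proportional to $e^x$. With $\Lambda=q_1/q_0$ this gives
\begin{equation}\label{eq:lr}
q_1'-\Lambda q_0'=q_1 .
\end{equation}
For the same reason, the conditional expectation of a permutation invariant function of $S$ given $g(S)$ is the same for $S=Z$ and for $S=t^*+Z$.

\begin{lemma}\label{lem:gauss}
\begin{parts}
\item Let $d>0$ be arbitrary. Then $\partial_\ell f>0$ for $\ell>0$. If $t=\ell\theta^\circ+t^\perp$ with $t^\perp\perp\theta^\circ$, so that $\ell=t_1-t_2$, then
\[
\Psi(t,v)\ge f(\ell,v)+|t^\perp|^2/C
\]
uniformly on compact subsets of $L\times(0,\infty)$.
\item Equation \eqref{eq:d} has a unique solution $d$.
\item For this $d$, the number $H=d\,\partial_\ell f(d,1)>0$ satisfies
\[
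\partial_vf(d,1)=-H/2,\qquad B(t^*)=-\gamma^2q_1=-\kappa H/2 .
\]
\end{parts}
\end{lemma}

\begin{proof}
(i) The Hessian of $\log(1-\Psi)$ in $t$ is $v^{-2}(\Sigma-vI)$, where $\Sigma$ is the covariance of $N(t,vI)$ conditioned on the compact convex set $\{\rho\le v\}$. By \citet{Prekopa1973}, each one-dimensional marginal of this conditioned law has a log-concave density with respect to a normal law of variance $v$. It is therefore the image of that normal law under a contraction \citep{Caffarelli2000}. The contraction is bounded, so the marginal variance is strictly less than $v$. Hence the Hessian is negative definite. Now $\Psi$ is invariant under $t\mapsto-t$ and under the exchange of $t_1$ and $t_2$. So it is even in $\ell$ and in $t^\perp$ separately, and both claims follow.

(ii) Let $\Pi(\ell)=\PP(g_\ell(\ell\theta^\circ+Z)>c_\ell)$. This is the Neyman--Pearson power against a random permutation of $\ell\theta^\circ$. It is continuous, with limits $\alpha$ at $0$ and $1$ at $\infty$. For $\ell'>\ell$, optimality and (i) give $\Pi(\ell')\ge\PP(g_\ell(\ell'\theta^\circ+Z)>c_\ell)>\Pi(\ell)$.

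(iii) The number $f(d\sqrt v,v)$ is the power at $t^*$, for unit variance, of the permutation invariant level $\alpha$ test $\{\rho(\sqrt v\,x)>v\}$. By the Neyman--Pearson lemma it is maximal at $v=1$. Differentiation gives $\partial_vf(d,1)=-H/2$.

Let $T$ be a uniform random permutation of $t^*$ and $S=T+Z$. Then $\E[T\mid S]=\nabla g(S)$. Hence
\[
H=q_1\,\E[T\cdot\nabla g(S)\mid g(S)=c_*]=q_1\,\E[|\nabla g(Z)|^2\mid g(Z)=c_*],
\]
and \eqref{eq:kappa} gives $\kappa H/2=\gamma^2q_1$.

For $S=t+Z$ and bounded $F$ we have $(\Delta+2t\cdot\nabla+|t|^2)\E F(S)=\E[(|S|^2-p)F(S)]$. It follows that $B(0)=-\gamma^2q_0'-\Theta q_0$ and $B(t^*)=-\gamma^2q_1'-\Theta q_1$, with the same constant
\[
\Theta=c''(1)+\gamma\,\E[\,|Z|^2-p+\xi\mid g(Z)=c_*].
\]
By the choice of $\xi$, $B(0)=(\partial_v+\frac12\Delta)^2\Phi(0,1,1)=\partial_v^2\Psi(0,1)=0$. Thus $B(t^*)=B(t^*)-\Lambda B(0)=-\gamma^2q_1$ by \eqref{eq:lr}.
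\end{proof}

If $n=d^2/\delta^2+O(1)$, then Taylor's formula gives
\begin{equation}\label{eq:fn}
f(d_n,1)=P_0+\frac H{2n}\Bigl(n-\frac{d^2}{\delta^2}\Bigr)+o(1/n).
\end{equation}

\subsection{An expansion and a smoothing lemma}

We iterate Lindeberg's replacement argument. For related expansions and for smoothing kernels see \citet{Barbour1986} and \citet{BR1976}. We need a form whose remainder stays useful when fourth moments are large, so we give the proof.

Call a random vector in $L\times\R$ \emph{$C$-smooth} if it has a density whose derivatives of order at most $14$ in the $L$-variable have $L^1$-norm at most $C$. Adding an independent vector preserves this property. Let $\zeta'$ be a real random variable with the same properties as $\zeta$, independent of everything else.

Let $(x_b,u_b)$, $b=1,\dots,q$, be independent vectors in $L\times\R$, independent of $\zeta$, with sum $(S,V)$. Denote their centered versions by $(\tilde x_b,\tilde u_b)$ and put
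\[
z_b=|\tilde x_b|+|\tilde u_b|^{1/2},\qquad \beta_j=\sum_b\E z_b^j .
\]
With $\mathsf X=\tilde x_b\cdot\nabla$ and $\mathsf U=\tilde u_b\partial_v$, define the differential operators
\[
\cA_b=\E\bigl[\tfrac16\mathsf X^3+\mathsf X\mathsf U\bigr]
+\Bigl(\E\bigl[\tfrac1{24}\mathsf X^4+\tfrac12\mathsf X^2\mathsf U+\tfrac12\mathsf U^2\bigr]-\tfrac18(\E\mathsf X^2)^2\Bigr),
\qquad \cA=\sum_b\cA_b .
\]
We give $\mathsf X$ weight one and $\mathsf U$ weight two, so the two parts of $\cA_b$ have weights three and four. The norm $\|\cA\|$ is the largest modulus of a coefficient.

\begin{lemma}\label{lem:exp}
Let $0<\epsilon\le1$ and $s,\E V\in[\frac12,2]$. Assume that for some $C_*$,
\begin{enumerate}[label={\upshape(\alph*)},nosep]
\item $z_b\le C_*$ for all $b$, and $\beta_2\le C_*$;
\item $\sum_{b>q/2}\Cov x_b\succeq I/C_*$;
\item $\sum_{b\le q/2}(x_b,u_b)+(\epsilon\zeta/\sqrt n,\epsilon\zeta'/n)$ is $C_*$-smooth.
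\end{enumerate}
Then
\[
\PP\bigl(\rho(S+\epsilon\zeta/\sqrt n)>V\bigr)=(1+\cA)\Phi(\E S,s,\E V)
+O\bigl(\|\cA\|^2+\beta_5+\|\Cov S-sI\|+\epsilon/n\bigr).
\]
The implied constant depends only on $C_*$, $\rho$ and the laws of $\zeta,\zeta'$.
\end{lemma}

\begin{proof}
H\"older's inequality and (a) show that $\beta_3^3$, $\beta_4^{3/2}$ and $\beta_6$ are $O(\beta_5)$. By Rosenthal's inequality,
\begin{equation}\label{eq:ros}
\E|V-\E V|^3\le C(\beta_4^{3/2}+\beta_6)\le C\beta_5 .
\end{equation}

\emph{Smoothness.} Let $\chi\colon\R\to[0,1]$ be smooth, equal to one on $[\frac14,4]$, and supported in $(\frac18,8)$. Put $\varphi(x,v)=\chi(v)1\{\rho(x)>v\}$. Choose a smooth, compactly supported vector field $\mathsf w$ that equals $\nabla\rho/|\nabla\rho|^2$ on $\{\frac19\le\rho\le9\}$. For $\frac18<v<8$ we have, in the sense of distributions,
\[
\partial_v^j1\{\rho>v\}=(-\mathsf w\cdot\nabla)^j1\{\rho>v\}.
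\]
Thus every derivative of $\varphi$ of order $j$ is a finite sum of $x$-derivatives, of order at most $j$, of bounded functions. Convolving $\varphi$ with a $C$-smooth law therefore gives a function whose derivatives in $(x,v)$ up to order $14$ are bounded. The same is true for convolution in $x$ alone with a normal law of covariance at least $I/C_*$.

\emph{Replacement.} Let $\varphi_\epsilon(x,v)=\E\varphi(x+\epsilon\zeta/\sqrt n,v+\epsilon\zeta'/n)$. Let $T_b$ be the operator that averages over the shift $(\tilde x_b,\tilde u_b)$. Let $N_b$ average over a centered normal shift of $x$ with covariance $\Cov x_b$. All these operators commute with each other and with differentiation. We write $T_{<b}=\prod_{b'<b}T_{b'}$, and so on, and $T,N$ for the full products. Each $T_{<b}N_{>b}\varphi_\epsilon$ has bounded derivatives up to order $14$, by (b) if $b\le q/2$ and by (c) otherwise.

Expand to fourth order by Taylor's formula, and use $z_b\le C_*$ to bound all terms of weight at least five. This gives
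\[
\|(T_b-N_b-\cA_bN_b)F\|_\infty\le C\,\E z_b^5\,\|F\|_{C^6},\qquad \|\cA_b\|\le C\,\E z_b^3 .
\]
Put $G_b=T_{<b}N_{\ge b}$, so that $G_1=N$ and $G_{q+1}=T$. Telescoping yields
\[
G_b=N+\sum_{b'<b}\cA_{b'}G_{b'}+O(\beta_5)=N+O(\beta_3),
\]
in supremum norm, when applied to $\varphi_\epsilon$ or to one of its derivatives of order at most $8$. Use the first equality twice and then the second. On $\varphi_\epsilon$ we obtain
\[
T=\Bigl(1+\cA+\sum_{b'<b}\cA_{b'}\cA_b\Bigr)N+O(\beta_5+\beta_3\beta_5+\beta_3^3).
\]
The double sum equals $\frac12\cA^2-\frac12\sum_b\cA_b^2$ and has norm $O(\|\cA\|^2+\beta_6)$. Replacing $N\varphi_\epsilon$ by $N\varphi$ costs $O(\epsilon^2/n)$, since the noise is centered. Replacing $\Cov S$ by $sI$ costs $O(\|\Cov S-sI\|)$. Evaluate at $(\E S,\E V)$, where $\chi$ is locally equal to one. This proves the asserted expansion for
\[
\E\bigl[\chi(V+\zeta'')1\{U>\zeta''\}\bigr],\qquad\text{where}\quad U=\rho(S+\epsilon\zeta/\sqrt n)-V,\quad \zeta''=\epsilon\zeta'/n .
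\]

\emph{Removal of $\chi$ and $\zeta''$.} By (c), the function $y\mapsto\E[\chi(V+\zeta''+y)1\{U>\zeta''+y\}]$ is $C$-Lipschitz. For $|y|\le\frac18$ it differs from $\PP(U-\zeta''>y)$ by $O(\beta_5+\epsilon/n)$, by \eqref{eq:ros}. Hence for all $y\ge0$,
\[
\PP(|U|\le y)\,\PP(|\zeta'|\le1)\le\PP(|U-\zeta''|\le y+\epsilon/n)\le C(y+\beta_5+\epsilon/n).
\]
We have $\PP(|\zeta'|\le1)>0$, because the density of $\zeta'$ is analytic. By independence it follows that
\[
|\PP(U>0)-\PP(U>\zeta'')|\le\PP(|U|\le|\zeta''|)=O(\beta_5+\epsilon/n).\qedhere
\]
\end{proof}

The next lemma gives condition (c) from weak convergence alone. In it, $\bar\zeta$ stands for $\zeta$ or for $(\zeta,\zeta')$.

\begin{lemma}\label{lem:smooth}
Fix $k$ and $0<\epsilon\le1$. Let $W_b$, $b\le q/2$, be independent vectors in the space of $\bar\zeta$, with a common law that converges weakly to $\lambda$ as $n\to\infty$. Suppose that
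\[
\lambda\{x:|x|<1,\ \sin(\omega\cdot x)\ne0\}>0\qquad\text{for every }\omega\ne0 .
\]
Given the $W_b$, consider the density of $n^{-1/2}(\sum_b\pm W_b+\epsilon\bar\zeta)$, with independent fair signs. Let $\mathcal N$ be the largest $L^1$-norm of its derivatives of order at most $14$. Then always $\mathcal N\le C(\sqrt n/\epsilon)^{14}$. For large $n$ we have $\mathcal N\le C$ outside an event of exponentially small probability. The constant $C$ does not depend on $\epsilon$, and it depends on the laws of the $W_b$ only through $\lambda$.
\end{lemma}

\begin{proof}
The first bound comes from $\bar\zeta$ alone. For the second, discard all summands with $|W_b|\ge1$. This can only increase $\mathcal N$. The functions
\[
x\mapsto(1-|x|)_+\,\sin^2(\omega\cdot x)/|\omega|^2,\qquad 0<|\omega|\le1/\epsilon,
\]
form a relatively compact set in supremum norm. Every function in its closure has a positive $\lambda$-integral. Apply weak convergence and Hoeffding's inequality to a finite net. Outside an exponentially small event, the remaining summands satisfy
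\[
\sum_b\sin^2(\omega\cdot W_b)\ge
\begin{cases}n|\omega|^2/C,&|\omega|\le1,\\ n/C_\epsilon,&1\le|\omega|\le1/\epsilon,\end{cases}
\]
where only $C_\epsilon$ depends on $\epsilon$.

The conditional characteristic function is $\prod_b\cos(\omega\cdot W_b/\sqrt n)$ times that of $\epsilon\bar\zeta/\sqrt n$. The latter factor has bounded derivatives and vanishes for $|\omega|\ge\sqrt n/\epsilon$. A first derivative of one cosine is at most $|\omega|/n$ in modulus, and a higher derivative is at most $1/n$. So a derivative of order $j$ of the product is bounded by
\[
C_j(1+|\omega|)^j\exp\Bigl(-\tfrac12\sum_b\sin^2(\omega\cdot W_b/\sqrt n)\Bigr).
\]
Multiply by a fixed polynomial and integrate. The region $|\omega|\le\sqrt n$ contributes at most $C$, and the region $\sqrt n\le|\omega|\le\sqrt n/\epsilon$ contributes $o(1)$. By Fourier inversion, each derivative of the density of order at most $14$ is bounded by $C(1+|x|)^{-p-2}$, which is integrable.
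\end{proof}

\subsection{Errors close to normal}

Let $\cQ$ be the set of laws with mean zero and variance at most one. It is weakly compact. For $Q\in\cQ$ write $X_b=X_b^\circ+J_b^*\theta$, where $X_b^\circ$ is the array of errors minus their mean. Note that $J_bJ_b^*=k_bI$.

The law of $X_b^\circ$ is permutation invariant. The space $\cE_b$ has no nonzero invariant vector, and a linear map of $\cE_b$ that commutes with all permutations is scalar. So for each of our scores there are numbers $m_b,s_b$ with
\[
\E\psi(X_b^\circ)=0,\qquad \E\nabla\psi(X_b^\circ)=m_bI,\qquad \Cov\psi(X_b^\circ)=s_bI .
\]
For the same reason, the permutation distribution of $S_\psi$ has mean zero and covariance $V_\psi I$. Put
\[
\bar m=\frac1n\sum_bk_bm_b,\qquad \bar s=\frac1n\sum_bk_bs_b,\qquad
\frac1\nu=\frac1{n^2}\sum_b\frac{k_b^2}{D_b}\sim\frac{k}{(ak-1)\,n}.
\]

The scores $\psi_0,\dots,\psi_M$ have bounded first and second derivatives. If $|t|\le\log n$, it follows that $\E S_\psi=\bar mt+o(1)$, and that $\Cov S_\psi$ and $\E V_\psi$ are bounded. By Chebyshev's inequality the critical values are bounded in probability. Thus, for $0\le l\le M$ and $\bar m$ computed from $\psi_l$,
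\begin{equation}\label{eq:larget}
|t|\to\infty,\quad |t|\le\log n,\quad \liminf\bar m>0\qquad\Longrightarrow\qquad \E\phi_l\to1 .
\end{equation}

The following lemma is the main step.

\begin{lemma}\label{lem:near}
There are $K\ge1$ and $C_0$, depending only on $a,\alpha,P_0,k$, with the following property. Fix $0<\epsilon\le1$. Consider any sequence of alternatives \eqref{eq:alt} with
\[
\delta\to0,\qquad n=d^2/\delta^2+O(1),\qquad |t|\le\log n,\qquad Q\to N(0,1)\text{ weakly}.
\]
Then eventually
\[
\E\phi_0\ge f(d_n,1)-\frac{\kappa H}{2\nu}-\frac{C_0\epsilon}n .
\]
\end{lemma}

\begin{proof}
Put $h=K/n$, with $K\ge1$ to be chosen in Step~4. The map $\psi_0$ is $1$-Lipschitz, and direct calculation gives
\begin{equation}\label{eq:psi}
\begin{gathered}
|\psi_0|^2\le1/h\le n,\qquad |x|^2\ge|\psi_0|^2+h|\psi_0|^4,\qquad
\frac{\dv\psi_0}{D_b}=\sqrt{1-h|\psi_0|^2}\,\Bigl(1-\frac{h|\psi_0|^2}{D_b}\Bigr),\\
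\|\nabla\psi_0-I\|\le2h|\psi_0|^2,\qquad \|\nabla^2\psi_0\|\le Ch|\psi_0| .
\end{gathered}
\end{equation}
In particular $\bar m\to1$. We may pass to subsequences. By \eqref{eq:larget} we may thus assume that $t$ converges and that $k_q$ is constant. The order of the constants matters in what follows. Constants $C$ and those in $O(\cdot)$ depend only on $a,\alpha,P_0,k$ and $\lim t$. The terms $o(\cdot)$, and the point from which an estimate holds, may depend on $K$, $\epsilon$ and the sequence.

\medskip\emph{Step 1: moments.}
Write $Y_b=\psi_0(X_b)$, $Y_b^\circ=\psi_0(X_b^\circ)$, $S=S_{\psi_0}$ and $V=V_{\psi_0}$. The vector $X_b^\circ$ converges in law to a standard normal vector $Z_b$ on $\cE_b$, and $\E|X_b^\circ|^2\le D_b=\E|Z_b|^2$. Hence $|X_b^\circ|^2$ is uniformly integrable.

Choose $R_n\to\infty$, with $R_n\le\log n$, so slowly that $\E[|X_b^\circ|^5;|X_b^\circ|\le R_n]\le C$. Let $\Omega_b=\{|X_b^\circ|>R_n\}$. The moments of order at most four of $Y_b$ and of $Y_b^\circ$, restricted to the complement of $\Omega_b$, converge to those of $Z_b$. For the tails put
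\[
\hat\tau=\frac1n\sum_b|Y_b^\circ|^41_{\Omega_b},\qquad \tau=\E\hat\tau .
\]
Uniform integrability and $|Y_b^\circ|^2\le n$ give
\begin{equation}\label{eq:ui}
\E[|Y_b^\circ|^2;\Omega_b]\to0,\qquad \E|Y_b^\circ|^3=o(\sqrt n),\qquad \E|Y_b^\circ|^4=o(n),\qquad \tau=o(n).
\end{equation}
Note that $\tau$ need not be bounded.

By \eqref{eq:psi}, \eqref{eq:ui} and $\E|Z_b|^4=D_b(D_b+2)$,
\[
m_b=1-\tfrac12h(D_b+2)+o(1/n),\qquad
s_b\le1-h(D_b+2)-\frac h{D_b}\E[|Y_b^\circ|^4;\Omega_b]+o(1/n).
\]
Since $k_b/D_b\ge1/a$, and all batches but one have the same size, we obtain
\begin{equation}\label{eq:gain}
|\bar m-1|\le CK/n,\qquad \bar s\to1,\qquad \bar s\le\bar m^2-\frac{K\tau}{an}+o(1/n).
\end{equation}

Next, \eqref{eq:psi} shows that
\begin{equation}\label{eq:shift}
|Y_b-Y_b^\circ-J_b^*\theta|\le Chn^{-1/2}(1+|Y_b^\circ|^2)\le Cn^{-1/2},\qquad
\E Y_b=m_bJ_b^*\theta+O(h/n).
\end{equation}
With \eqref{eq:ui} this gives $\Cov Y_b=s_bI+o(1/n)$. Therefore
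\begin{equation}\label{eq:mom}
\E S=\bar mt+o(1/n),\qquad \Cov S=\bar sI+o(1/n),\qquad \E V=\bar s+|t|^2/\nu+o(1/n).
\end{equation}

\medskip\emph{Step 2: the critical value.}
Condition on the data and let $\pi_b$ be the random permutations. We apply Lemma~\ref{lem:exp} to $x_b=J_b\pi_bY_b/\sqrt n$, with $s=V$ and with constants $u_b$ that sum to a number $v\in[\frac12,2]$. We denote the conditional quantities by a star. We restrict the data to the intersection of three events.

First, the conditional cumulants of $J_b\pi_bY_b$ of orders two, three and four are polynomials in $Y_b$ of these degrees. Multiply them by $1-1_{\Omega_b}$, sum over all $b$ or over $b>q/2$, and divide by $n$. We require that the results are within $n^{-1/4}$ of their expectations. By Hoeffding's inequality and $R_n\le\log n$, this fails with probability $o(1/n)$. It implies (b).

Second, we require (c). Generate $\pi_b$ by choosing with a fair coin between two independent uniform permutations $\pi_b',\pi_b''$. Up to a shift, the sum in (c) is then a signed sum of the vectors $W_b=\frac12J_b(\pi_b'-\pi_b'')Y_b$. Their limit law is obtained by putting $Z_b$ for $Y_b$. It satisfies the assumption of Lemma~\ref{lem:smooth}, because $J_b^*\omega$ is not permutation invariant for $\omega\ne0$. Now average the density over $\pi_b',\pi_b''$. The polynomial bound on $\mathcal N$ and Markov's inequality show that (c) holds outside an exponentially small set of data.

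Third, we require $|V-1|\le\frac14$, which with \eqref{eq:psi} gives (a). Note that
\begin{equation}\label{eq:beta}
n^{-5/2}\sum_b\E(1+|Y_b^\circ|)^5=O(n^{-3/2}+\tau/n).
\end{equation}
By \eqref{eq:ros}, applied to the summands of $V$, the third requirement fails with probability $O(n^{-3/2}+\tau/n)$.

If $Y_b$ is replaced by $Z_b$, the expected conditional third cumulant is zero. The expected conditional fourth cumulant, in any unit direction, is then
\[
3k_b^2-3\,\E\bigl(k_b|Z_b|^2/D_b\bigr)^2=-6k_b^2/D_b .
\]
On $\Omega_b$ we have $1\le|Y_b|\le2|Y_b^\circ|$ for large $n$. So on our event the parts of $\cA^*$ of weights three and four satisfy
\[
\|\cA_3^*\|\le\frac{o(1)+C\sqrt{\hat\tau}}{\sqrt n},\qquad
\Bigl\|\cA_4^*+\frac{\Delta^2}{4\nu}\Bigr\|\le\frac{o(1)+C\hat\tau}n ,
\]
where the first bound uses the Cauchy--Schwarz inequality and $V\le\frac54$. Likewise $\beta_5^*\le(o(1)+C\hat\tau)/n$, $|V-1|\le o(1)+C\hat\tau$ and $\hat\tau\le Cn$. All terms $o(1)$ here are nonrandom. Since $\Phi$ is even in $t$, we have $\cA_3^*\Phi(0,V,v)=0$. Lemma~\ref{lem:exp} gives, uniformly in $v\in[\frac12,2]$,
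\[
\PP^*\bigl(\rho(S^*+\epsilon\zeta/\sqrt n)>v\bigr)=\Bigl(1-\frac{\Delta^2}{4\nu}\Bigr)\Phi(0,V,v)+O\Bigl(\frac{\hat\tau+\epsilon}n\Bigr).
\]
At $v=V+\xi/\nu$ the main term is $\alpha+O(|V-1|/n+n^{-2})$, by the definition of $\xi$. Its derivative in $v$ is at most $-1/C$. Hence there is a constant $C_1$ such that the probability on the left is at most $\alpha-n^{-2}$ at
\[
V':=V+\xi/\nu+C_1(\hat\tau+\epsilon)/n,
\]
provided that $V'\le2$. Up to an additive constant, $V'$ is the sum of the independent terms
\[
u_b=\frac{k_b}{nD_b}|Y_b|^2+\frac{C_1}{n^2}|Y_b^\circ|^41_{\Omega_b}\le\frac Cn(1+|Y_b^\circ|^2),
\]
and $\E V'\to1$. So \eqref{eq:ros} and \eqref{eq:beta} also bound $\PP(V'>2)$. We conclude that
\begin{equation}\label{eq:reduce}
\E\phi_0\ge\PP\bigl(\rho(S+\epsilon\zeta/\sqrt n)>V'\bigr)-C(\tau+\epsilon)/n .
\end{equation}

\medskip\emph{Step 3: the power.}
Apply Lemma~\ref{lem:exp} unconditionally to $(S,V')$, with $x_b=J_bY_b/\sqrt n$ and the above $u_b$. We have $z_b\le C(1+|Y_b^\circ|)/\sqrt n$. Thus (a) and (b) hold, and $\beta_5$ is bounded by \eqref{eq:beta}.

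For (c), generate $(\sqrt nx_b,nu_b)$ by choosing with a fair coin between two independent copies, and let $W_b$ be half their difference. In the limit, $\omega\cdot W_b$ is a nonconstant polynomial in normal variables for each $\omega\ne0$, so it has no atoms. Moreover $|W_b|<1$ has positive limiting probability. Lemma~\ref{lem:smooth} gives $\E\mathcal N\le C$. Dividing the last coordinate by $\sqrt n$ does not change the $L^1$-norms of derivatives in the $L$-variable. This proves (c).

We now compute $\cA$. Its part of weight four equals the value for $Y_b=Z_b$ and $C_1=0$, up to an error $(o(1)+O(\tau))/n$. That value is $(\Delta\partial_v+\partial_v^2)/\nu$.

In weight three, the second term of $u_b$ contributes $O(\tau/n)$, because $|x_b|\le C$. By \eqref{eq:shift}, the third central moments of $Y_b$ differ from the third moments of $Y_b^\circ$ by $O(hn^{-1/2}(1+\E|Y_b^\circ|^4))$. In $\cA$ these differences add up to $O(h(1+\tau)/n)$. Furthermore, with $\tilde Y_b=Y_b-\E Y_b$,
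\[
\Cov(Y_b,|Y_b|^2)=\E[\tilde Y_b|\tilde Y_b|^2]+2(\Cov Y_b)\,\E Y_b .
\]
Here $\E[Y_b^\circ|Y_b^\circ|^2]=0$ by permutation invariance, and the last term is $2J_b^*\theta+o(n^{-1/2})$. Altogether,
\[
\cA=\frac{\cB}{\sqrt n}+\frac{\partial_v^2+(\Delta+2t\cdot\nabla)\partial_v}{\nu}+\frac{o(1)+O(\tau)}n,\qquad
\cB=\frac1{6n}\sum_b\E(J_bY_b^\circ\cdot\nabla)^3 .
\]
Normal third moments vanish. So the Cauchy--Schwarz inequality on $\Omega_b$ and \eqref{eq:ui} give $\|\cB\|^2=o(1+\tau)$. In particular $\|\cA\|^2=O((\tau+\epsilon)/n)$.

Insert this and \eqref{eq:mom} into Lemma~\ref{lem:exp}, with $s=\bar s$. Then expand in the last argument, using
\[
\E V'=\bar s+(|t|^2+\xi)/\nu+O((\tau+\epsilon)/n).
\]
With \eqref{eq:reduce} we obtain
\begin{equation}\label{eq:power}
\E\phi_0\ge\Psi(\bar mt,\bar s)+n^{-1/2}(\cB\Psi)(\bar mt,\bar s)+B(t)/\nu-C_2(\tau+\epsilon)/n ,
\end{equation}
where $C_2$ does not depend on $K$ or $\epsilon$.

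\medskip\emph{Step 4: the worst case.}
The right side of \eqref{eq:power} tends to $\Psi(\lim t,1)$, and the range of $\lim t$ is at least $d$. If $\lim t$ is not a permutation of $t^*$, this limit exceeds $P_0$ by Lemma~\ref{lem:gauss}(i), and we are done for any $K$. We may therefore assume $t\to t^*$. Now $C_2$ depends only on $a,\alpha,P_0,k$. Write $t=\ell\theta^\circ+t^\perp$; then $\ell\ge d_n$ eventually.

The operator $\cB$ is permutation invariant and homogeneous of order three. Thus $\cB\Psi$ is odd and permutation invariant in $t$. A transposition sends $\theta^\circ$ to $-\theta^\circ$, so $\cB\Psi$ vanishes on the line through $\theta^\circ$. By Lemma~\ref{lem:gauss}(i), the first two terms of \eqref{eq:power} are therefore at least
\[
f(\bar md_n,\bar s)+|t^\perp|^2/C-Cn^{-1/2}\|\cB\|\,|t^\perp|\ \ge\ f(\bar md_n,\bar s)-o(1+\tau)/n .
\]
By Lemma~\ref{lem:gauss}(iii), $\partial_vf\le-H/4$ near $(d,1)$, and $m\mapsto f(md,m^2)$ has derivative zero at $m=1$. So \eqref{eq:gain} gives
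\[
f(\bar md_n,\bar s)\ge f(\bar md_n,\bar m^2)+\frac{HK\tau}{4an}-o(1/n)=f(d_n,1)+\frac{HK\tau}{4an}-o(1/n).
\]
Choose $K\ge1$ with $HK/(4a)\ge C_2+1$. Then the terms containing $\tau$ have a nonnegative sum. Since $B(t)\to-\kappa H/2$, the lemma follows with $C_0=C_2+1$.
\end{proof}

\subsection{Errors away from normal}

For a smooth, compactly supported score $\psi$ on $\cE_1$ and $Q\in\cQ$, put
\[
I_\psi(Q)=2m_1-s_1=\E\bigl[2\dv\psi(X_1^\circ)-|\psi(X_1^\circ)|^2\bigr]/D_1 .
\]
This is a weakly continuous function of $Q$. The next lemma is the familiar extremal property of the normal law for Fisher information, in the form that we need.

\begin{lemma}\label{lem:far}
If $Q\in\cQ$ and $Q\ne N(0,1)$, then $I_\psi(Q)>1$ for some smooth, compactly supported score $\psi$.
\end{lemma}

\begin{proof}
Suppose that $I_\psi(Q)\le1$ for all such scores. By radial truncation and dominated convergence, the same holds for $\psi(x)=x+yF(x)$, where $y\in\R$ and $F$ is a smooth, compactly supported score. Taking $y=0$ gives $2-\Var e_{11}\le1$, so the variance is one and equality holds. The derivative at $y=0$ must then vanish, that is,
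\[
\E\dv F(X_1^\circ)=\E[X_1^\circ\cdot F(X_1^\circ)].
\]
Averaging over permutations extends this identity to all smooth, compactly supported vector fields. It says that $e^{|x|^2/2}$ times the law of $X_1^\circ$ has gradient zero. Thus $X_1^\circ$ is standard normal, and $e_{11}-e_{21}$ is normal. If a sum of two independent variables is normal, then so is each summand \citep{Cramer1936}. Hence $Q=N(0,1)$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:test}}]
(i) Under $H_0$ the law of $(X_1,\dots,X_q)$ is invariant under permutations within batches. The probabilities $w_l$ are constant on each orbit. Given the orbit, the rejection probability is thus at most $\sum_lw_l(\alpha-n^{-2})+n^{-2}=\alpha$.

(ii) In layout (N), choose $k$ so large that $\kappa k/(ak-1)\le\kappa/r+\eta/4$. In layout (C) this holds with $k=1$. Take $K,C_0$ from Lemma~\ref{lem:near} and choose $\epsilon$ with $C_0\epsilon\le H\eta/8$. For $n=\lceil n^*+\eta\rceil$, the lower bound in that lemma is at least $P_0+H\eta/(4n)-o(1/n)$, by \eqref{eq:fn}. Consequently there is a weakly open neighborhood $\mathcal U$ of $N(0,1)$ in $\cQ$ such that
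\begin{equation}\label{eq:U}
\E\phi_0\ge P_0+\frac{H\eta}{8n}
\end{equation}
for all small $\delta$ and all alternatives \eqref{eq:alt} with $Q\in\mathcal U$ and $|t|\le\log n$. Otherwise, shrinking neighborhoods would yield a sequence that contradicts the lemma.

The set $\cQ\setminus\mathcal U$ is compact. By Lemma~\ref{lem:far} there are $\epsilon_1>0$ and scores $\psi_1,\dots,\psi_M$ such that $I_l=I_{\psi_l}(Q)$ satisfies
\begin{equation}\label{eq:cover}
\max_{1\le l\le M}I_l\ge1+4\epsilon_1\qquad\text{for }Q\in\cQ\setminus\mathcal U .
\end{equation}
Put $I_0=1+3\epsilon_1$. The test is now fixed, and constants may depend on it.

Suppose that its power is below $P_0$ along a sequence of alternatives \eqref{eq:alt} with $\delta\to0$. We pass to subsequences freely.

First let $|t|>\log n$. Then $S_{\mathrm{id}}=t+O_P(1)$ and $V_{\mathrm{id}}=O_P(1)+O(|t|^2/n)$. By Hoeffding's inequality, the critical value of $\phi_\infty$ is at most $C\sqrt{V_{\mathrm{id}}\log n}=o_P(|t|)$. So the power tends to one, a contradiction.

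Now let $|t|\le\log n$. Call the index $0$ \emph{good} if $Q\in\mathcal U$, and call $l\ge1$ good if $I_l\ge1+2\epsilon_1$. We may assume that the set of good indices does not change along the sequence. We claim that each good $l\ge1$ satisfies
\begin{equation}\label{eq:good}
\liminf\E\phi_l\ge f(d\sqrt{1+\epsilon_1},1)>P_0 .
\end{equation}
For such $l$ we have $m_1\ge\frac12$. If $|t|\to\infty$, use \eqref{eq:larget}. Otherwise assume that $t,m_1,s_1$ converge to $t_\infty,m,s$. The score is bounded, so the central limit theorem gives $S_{\psi_l}\to N(mt_\infty,sI)$ in law, and $V_{\psi_l}\to s$ in probability. The same theorem shows that the permutation distribution of $S_{\psi_l}$ tends to $N(0,sI)$ in probability. Thus the critical value tends to $c_*$, and the power tends to $\Psi(mt_\infty/\sqrt{s+\epsilon_1},1)$. Since
\[
\frac{m^2}{s+\epsilon_1}\ge2m-s-\epsilon_1\ge1+\epsilon_1,
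\]
Lemma~\ref{lem:gauss}(i) gives \eqref{eq:good}.

Each $\hat I_l$, $l\ge1$, is an average of a bounded Lipschitz function, and $|\theta|\le n^{-1/2}\log n$. Hence $\max_l|\hat I_l-I_l|\le n^{-1/3}$ with probability $1-o(1/n)$. On this event $w_l=\bar w_l(1+O(n^{-1/12}))$, where the nonrandom probabilities $\bar w_l$ are proportional to $\exp(n^{1/4}I_l)$. Therefore
\begin{align*}
\E\phi&\ge\E\phi_0+\sum_{l=1}^M\E[w_l(\phi_l-\phi_0)]\\
&\ge\bar w_0\,\E\phi_0+\sum_{l=1}^M\bar w_l\bigl(\E\phi_l-Cn^{-1/12}\bigr)-o(1/n).
\end{align*}
An index that is not good has $\bar w_l\le\exp(-\epsilon_1n^{1/4})$. For $l=0$ this follows from \eqref{eq:cover}, and for $l\ge1$ from comparison with $I_0$. For a good index, the factor that multiplies $\bar w_l$ is eventually at least $P_0+H\eta/(8n)$, by \eqref{eq:U} and \eqref{eq:good}. Thus $\E\phi\ge P_0+H\eta/(8n)-o(1/n)$, a contradiction.
\end{proof}

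\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
(i) The upper bound is Theorem~\ref{thm:test}. For the lower bound let $n=\lceil n^*-\eta\rceil-1$. Since a test may ignore replicates, it suffices to show that this $n$ is too small for normal errors. Following the idea of \citet{LS1948}, we use a null distribution with slightly increased variance.

Let $\nu_0$ be the codimension of the space of arrays $(\mu_j)_{i,j}$. Thus $\nu_0=an-1$ in (N) and $\nu_0=(a-1)n$ in (C), so $\nu_0\sim rn$. Under the null distribution, let all means be zero and let the variance be $\sigma_0^2=(1-2\gamma/\nu_0)^{-1}$. Under the alternative, let the variance be one and let $\theta$ be a uniform random permutation of $\delta\theta^\circ$. Also let the array $(\mu_j)_{i,j}$ have independent $N(0,\sigma_0^2-1)$ coordinates in an orthonormal basis of its space. Then the projection of the data on that space has the same law in both cases, and it is independent of the rest.

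Put $S=S_{\mathrm{id}}$, let $\mathit{SSE}$ be the residual sum of squares, and define
\[
G=g_{d_n}(S)-\gamma\,\frac{|S|^2-p}{\nu_0},\qquad W=\frac{\mathit{SSE}-(\nu_0-p)}{\nu_0}.
\]
These two variables are independent under both distributions. The likelihood ratio is $\Lambda_n\exp(G-\gamma W-c_*)$, where
\[
\Lambda_n=\frac{\sigma_0^{\nu_0}\exp(c_*-\gamma-d_n^2/4)}{a(a-1)}\to\frac{\exp(c_*-d^2/4)}{a(a-1)}=\Lambda .
\]
Let $\mathcal R=\{G-\gamma W>c_*\}$. By the Neyman--Pearson lemma, the average power of any level $\alpha$ test is at most
\begin{equation}\label{eq:np}
\PP_{\mathrm{alt}}(\mathcal R)+\Lambda_n\bigl(\alpha-\PP_{\mathrm{null}}(\mathcal R)\bigr).
\end{equation}

Under both distributions, $\E W^2=2/\nu_0+o(1/n)$ and $\E|W|^3=O(n^{-3/2})$. The mean of $W$ is zero under the alternative and $\sigma_0^2-1+o(1/n)$ under the null distribution. The event $|S|>\log n$ has probability $o(1/n)$. On its complement, the level sets of $G$ at levels near $c_*$ are smooth perturbations of order $1/n$ of those of $g$. Let $\Theta_n=O(1/n)$ be the conditional expectation of $G-g(S)$ given $g(S)=c_*$, for $S=Z$. It is the same for $S=t^*+Z$. Taylor's formula gives
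\begin{align*}
\PP_{\mathrm{alt}}(\mathcal R)&=f(d_n,1)+q_1\Theta_n-\gamma^2q_1'/\nu_0+o(1/n),\\
\PP_{\mathrm{null}}(\mathcal R)&=\alpha+q_0\Theta_n-\gamma^2q_0'/\nu_0+o(1/n).
\end{align*}
In the second line, the term $\gamma q_0(\sigma_0^2-1)$ from the variance of $S$ has cancelled against $-\gamma q_0\E W$. By \eqref{eq:lr}, Lemma~\ref{lem:gauss}(iii) and \eqref{eq:fn}, the bound \eqref{eq:np} equals
\[
f(d_n,1)-\frac{\gamma^2q_1}{\nu_0}+o(1/n)=P_0+\frac H{2n}(n-n^*)+o(1/n).
\]
Since $n-n^*<-\eta$, this is less than $P_0$ for small $\delta$. The lower bound follows. Taking $\eta=\frac12$ gives $\nall\le\nnorm+1$.

(ii) Let $\delta_0$ be such that $\nall\le\nnorm+1<\infty$ for $\delta\le\delta_0$. For $\delta\ge\delta_0$, the size $\nall$ is at most its value at $\delta_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:F}}]
The first claim follows from $\nnorm\le n_F$.

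(i) For $a=2$ the space $L$ is a line, and $g(x)>c_*$ is equivalent to $|x|>z$. Hence $d^2/2=|t^*|^2=\lambda_0$, and \eqref{eq:kappa} gives $\kappa=z^2/2$.

(ii) Let $\ell=\sqrt{2\lambda_0}$. The chi-square test has power $P_0$ against a random permutation of $\ell\theta^\circ$. By uniqueness in the Neyman--Pearson lemma, $\Pi(\ell)>P_0$ unless $g_\ell$ is constant on a sphere of some radius $R>0$.

Suppose it is. Since $a\ge3$, there is a unit vector $u\in L$ orthogonal to $\theta^\circ$. The sum of exponentials that defines $g_\ell$, evaluated at $x=R(\sqrt2\,\theta^\circ\cos\omega+u\sin\omega)$, is an entire function of $\omega$. It is constant on the real axis and hence everywhere. But for $\omega=\mathrm iy$ and $y\to\infty$, the term with $(i,i')=(1,2)$ has modulus $\exp(\ell R\cosh y/\sqrt2)$ and dominates all other terms. This is a contradiction. So $\Pi(\ell)>P_0$, and thus $d^2<2\lambda_0$.
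\end{proof}

\end{document}
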